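# Bisection versus the Smallest Nonuniform Covering: The Exact Euclidean Exponent in Infinitely Many Dimensions

Claude

*Autonomous unpublished manuscript*

The method of nonuniform coverings [1] certifies a global minimum by covering the search domain with balls centered at the evaluation points. Evtushenko and Posypkin [2, 3] extended it to problems with functional constraints and integer variables. By Theorem 4 of [2], their bisection algorithm in $n$ variables makes at most $4(\rho/\rho_*)^{|\theta(n)|}-1$ iterations. Here $\rho$ is the radius of the domain, $\rho_*$ is the accuracy in units of length, and $|\theta(n)|\approx1.85n$ for large $n$.

That bound does not distinguish easy problems from hard ones. A finer benchmark is the size $N_*$ of the smallest covering for the given problem. For $n=1$ without constraints, Hansen, Jaumard, and Lu [4], following Danilin [5], showed that Piyavskii's algorithm makes at most $4N_*+1$ evaluations. For unconstrained problems with $n\ge2$, Bachoc, Cesari, and Gerchinovitz [6] obtained a comparison up to a logarithmic factor, and Zhao [7] removed the logarithm. Both results require a margin between the true Lipschitz constant and the one in use, at least near the minimizers. If the ratio of these constants is $\vartheta<1$, the factor in [7], stated for the maximum norm, is of order $(1-\vartheta)^{1-n}$. No margin is assumed in [2], and without one the ball-by-ball estimate of [7] gives only the factor $\rho_*^{1-n}$.

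This paper makes the comparison without a margin, for the Euclidean norm on a fixed parallelepiped with $n\ge6$ continuous variables. Integer variables are allowed, and so are constraints whose tolerance, in units of length, is at least that of the objective. We prove that best-first bisection makes at most $N_*\rho_*^{-\beta_n}$ iterations, up to constant and logarithmic factors, where $\beta_n=n+\frac32-\sqrt{2n+2}+o(1)$ is given explicitly. For infinitely many $n$, including $7,9,11,14,17,20,23$, no deterministic or randomized method has a smaller exponent. For every other $n\ge6$, the possible improvement is less than $1/2$. The main tool is an entropy inequality for families of disjoint simplicial cones.

Let $P\subset\mathbb R^n$ be a nondegenerate parallelepiped with edges parallel to the axes. Let $Z$ be the nonempty set of integer points of another such parallelepiped, and put $\Pi=P\times Z$. If there are no integer variables, $Z$ is a single point. Consider the problem

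$$f_*=\min_{x\in X}f(x),\qquad X=\{x\in\Pi:\phi(x)\le0\},\tag{1}$$

where $f$ and $\phi$ satisfy the Lipschitz condition in the Euclidean norm with known constants $\ell_1$ and $\ell_2$. Several constraints are combined by taking their maximum. We set $f_*=\infty$ if $X=\emptyset$.

An evaluation returns $f(x)$ and $\phi(x)$ at a point of $\Pi$. A *correct answer* is either a point $x_r$ with $\phi(x_r)\le\delta$ and $f(x_r)\le f_*+\epsilon$, or a true statement that $X$ is empty. Throughout, we assume that

$$0<\rho_*=\epsilon/\ell_1\le\delta/\ell_2.\tag{2}$$

This can be arranged by decreasing $\epsilon$, without changing the quantity $\rho_*=\min\{\epsilon/\ell_1,\delta/\ell_2\}$ used in [2]. Positive constants $c,C$, and the constants implied by $O(\cdot)$, $\lesssim$, and $\asymp$, depend only on $n$ and $\Pi$. Logarithms are natural.

Define the covering radius

$$r(x)=\max\left\{\rho_*,\ \frac{f(x)-f_*+\epsilon}{\ell_1},\ \frac{\phi(x)}{\ell_2}\right\}.\tag{3}$$

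This function is 1-Lipschitz. Let $N_*$ be the least number of points $x_i\in\Pi$ such that the closed balls $B(x_i,r(x_i))$ cover $\Pi$.

A standard argument explains this benchmark. Suppose that a deterministic method is correct on all problems, and that on the given one it returns an evaluated feasible point or declares $X$ empty. The functions $\max_i(f(x_i)-\ell_1\|x-x_i\|)$ and $\max_i(\phi(x_i)-\ell_2\|x-x_i\|)$ agree with all its observations. A point outside all the balls $B(x_i,r(x_i))$ would refute its answer for these functions. Hence the method has made at least $N_*$ evaluations.

We use the algorithm BISECT of [2] with best-first selection. For a parallelepiped $Q\subseteq\Pi$, let $x_Q$ be its center, with the integer variables rounded down. Put

$$\rho(Q)=\max_{x\in Q}\|x-x_Q\|,\qquad b(Q)=f(x_Q)-\ell_1\rho(Q).$$

The record $f_r$ is the least value of $f$ at an evaluated point with $\phi\le\delta$, or $\infty$ if there is no such point.

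**Algorithm BEST-BISECT**

**Step 1.** Evaluate at $x_\Pi$ and set $\mathcal L=\{\Pi\}$.

**Step 2.** Remove from $\mathcal L$ a parallelepiped $Q$ with the least $b(Q)$.

**Step 3.** If $\phi(x_Q)>\ell_2\rho(Q)$ or $b(Q)\ge f_r-\epsilon$, discard $Q$. Otherwise bisect a longest edge of $Q$, evaluate at the centers of both parts, and add the parts to $\mathcal L$. An integer edge $[a,a']$ is divided into $[a,k]$ and $[k+1,a']$, where $k=\lfloor(a+a')/2\rfloor$.

**Step 4.** If $\mathcal L\ne\emptyset$, return to Step 2. Otherwise output the record point or, if there is none, declare $X$ empty.

The number $T$ of iterations equals the number of evaluations. Define

$$\kappa_n=\min_{j=2,3,\dots}\left(2j+\frac{n+1}{j}\right),\qquad 
\beta_n=n-\frac{\kappa_n-3}{2},\qquad 
\alpha_n=n-\frac{\lceil\kappa_n\rceil-3}{2}.\tag{4}$$

**Theorem 1.** *Let $n\ge6$, let* (2) *hold, and let $\rho_*\le1/2$. On every problem* (1), *BEST-BISECT returns a correct answer, and*

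$$T\le C\min\left\{\rho_*^{-n},\ N_*\,\rho_*^{-\beta_n}\log^C(1/\rho_*)\right\}.\tag{5}$$

**Theorem 2.** *Let $n\ge6$, let* (2) *hold, and let $\rho_*$ be sufficiently small. Suppose that a method, possibly randomized, answers every problem* (1) *correctly with probability at least $2/3$. Then there is a problem with $\phi\equiv-1$ on which its expected number of evaluations is at least $cN_*\rho_*^{-\alpha_n}$.*

**Corollary.** *Under the same assumptions, let $n+1=jq$, where $j\ge2$ and $q$ are integers with $|q-2j|\le2$. Then the best attainable worst-case ratio of the expected number of evaluations to $N_*$ is*

$$\rho_*^{-\left(n+\frac32-j-\frac q2\right)}$$

*up to constant and logarithmic factors, and BEST-BISECT attains it. In particular, for $n=2j^2-1$ the exponent is exactly $n+\frac32-\sqrt{2n+2}$.*

Indeed, the expression minimized in (4) is convex. The condition $|q-2j|\le2$ says that its values at $j\pm1$ are no smaller than its value at $j$. Thus $\kappa_n=2j+q$ is an integer and $\alpha_n=\beta_n$. For arbitrary $n$, we have $0\le\beta_n-\alpha_n<1/2$.

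We turn to the proofs. The first lemma adapts the integral bound of [6] to problem (1). Integration over $\Pi$ means integration over $P$ and summation over $Z$.

**Lemma 1.** *Under condition* (2), *BEST-BISECT returns a correct answer, and $T\lesssim1+\int_\Pi r(x)^{-n}dx$.*

**Proof.** Suppose that $Q$ is bisected. Then $\phi(x_Q)\le\ell_2\rho(Q)$. Moreover, $\rho(Q)>\rho_*$: otherwise $\phi(x_Q)\le\delta$, so that $f_r\le f(x_Q)\le b(Q)+\epsilon$ and $Q$ would be discarded.

We also have $b(Q)\le f_*$. To see this, assume that $X\ne\emptyset$. At the moment $Q$ is selected, some listed or discarded parallelepiped $Q'$ contains a minimizer, and $b(Q')\le f_*$. If $Q'$ is listed, then $b(Q)\le b(Q')$. If it was discarded, this was by the second test, and $b(Q')\ge f_r-\epsilon>b(Q)$ because the record does not increase. These three inequalities give $r(x_Q)\le2\rho(Q)$, and hence $r\le3\rho(Q)$ on $Q$.

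While an integer edge has positive length, each bisection reduces the sum of the edge lengths by at least $1/2$. Thus only $O(1)$ parallelepipeds have such an edge. Each of the others lies in a slice $P\times\{\zeta\}$, and longest-edge bisection keeps the ratios of its $n$ edges bounded. If such a $Q$ is bisected, then $\operatorname{vol}Q\asymp\rho(Q)^n\gtrsim r(x)^n$ for all $x\in Q$.

For almost every $x$, the volumes of these parallelepipeds containing $x$ form a geometric progression with ratio $1/2$. Their total number is therefore

$$\int_\Pi\sum_{Q\ni x}\frac{dx}{\operatorname{vol}Q}\lesssim\int_\Pi r(x)^{-n}dx.$$

In particular, the algorithm terminates. If $X\ne\emptyset$, a parallelepiped containing a minimizer is eventually discarded by the second test, which gives $f_r\le f_*+\epsilon$. ∎

To estimate the integral, we bound the volume of the points that lie deep in none of the covering balls.

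**Theorem 3.** *Let $n\ge6$, $y_1,\dots,y_N\in P$, and $d_1,\dots,d_N\in\mathbb R$. Suppose that*

$$q(x)=\max_i\left(d_i-\|x-y_i\|^2\right)\ge0\quad\text{for all }x\in P.$$

*Then, for $0<u\le1/2$,*

$$\operatorname{vol}\{x\in P:q(x)\le u\}\le CNu^{(\kappa_n-3)/2}\log^C(1/u).\tag{6}$$

The proof rests on the next lemma, which says that thin disjoint cones of large total volume need many different generators. Put $D=n+1$ and $[D]=\{1,\dots,D\}$. For $t\in\mathbb R^D$ and $S\subseteq[D]$, write $t(S)=\sum_{a\in S}t_a$. For vectors $z_1,\dots,z_D$, let $|z_S|$ be the $|S|$-dimensional volume of the parallelepiped spanned by $z_a$, $a\in S$, with $|z_\emptyset|=1$.

**Lemma 2.** *Let $\mathcal T$ be a nonempty family of ordered bases $z=(z_1,\dots,z_D)$ of $\mathbb R^D$ with $\|z_a\|\le1$, whose positive cones have pairwise disjoint interiors. Suppose that, for each $a$, the vector $z_a$ takes at most $N$ values. Suppose also that there are numbers $p_S$, with $p_\emptyset=0$, such that $\bigl|\log|z_S|-p_S\bigr|\le1$ for all $z\in\mathcal T$ and all $S$. Put*

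$$\psi(t)=\max_{S\subseteq[D]}\bigl(t(S)+p_S\bigr),\qquad F(\mu)=\max_{t\ge0}\bigl(t([D])-\mu\psi(t)\bigr),\quad\mu\ge1.$$

*Then*

$$\log N\ge\log|\mathcal T|+p_{[D]}+\frac1D\left(F(1)+2\int_1^{(D+1)/2}F(\mu)\,d\mu\right)-O(1).\tag{7}$$

The optimization over $t$ is related to the radial isotropic scaling of Barthe [8] and Forster [9]. The proof also uses conditionally independent copies, a familiar device for entropy inequalities (see, e.g., [10]).

**Proof.** Let $z$ be uniformly distributed on $\mathcal T$, let $H$ denote Shannon entropy, and put $w=\log|\mathcal T|+p_{[D]}$. For each $t\ge0$ we attach a label to $z$ and bound its entropy from both sides.

*Labels.* The distance between centered ellipsoids $\mathcal E$ and $\mathcal E'$ is the least $k\ge0$ with $e^{-k}\mathcal E\subseteq\mathcal E'\subseteq e^k\mathcal E$. This metric is invariant under the transitive action of $GL(D)$, and its closed balls are compact. Fix a maximal 1-separated set $\mathcal N$ of ellipsoids. Every ball of radius $O(1)$ contains $O(1)$ elements of $\mathcal N$. For each $\Gamma\in\mathcal N$, fix a linear map $L_\Gamma$ taking $\Gamma$ onto the unit ball.

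Fix $t\ge0$. Let $A_S(z)$ be the matrix obtained by appending the columns $e^{t_a}z_a$, $a\in S$, to the identity matrix. Let $\mathcal E_S(z)\subset\mathbb R^D$ be the image of the unit ball under $A_S(z)$. The Cauchy–Binet formula gives

$$\det\bigl(A_SA_S^{\mathsf T}\bigr)=\sum_{S'\subseteq S}e^{2t(S')}|z_{S'}|^2.\tag{8}$$

Choose $\Gamma=\Gamma(z)\in\mathcal N$ within distance 1 of $\mathcal E_{[D]}(z)$. Then $\operatorname{vol}\Gamma\asymp e^{\psi(t)}$, and the vectors $L_\Gamma e^{t_a}z_a$ have norm at most $e$. The label $U_t$ of $z$ consists of $\Gamma$ and the $D$ cells containing these vectors in a fixed cubic grid of mesh $\eta$. The constant $\eta$ is chosen below. Each $\Gamma$ occurs in $O(1)$ labels.

*Lower bound.* Consider the bases with a given label. The parallelepipeds spanned by their vectors $e^{t_a}z_a$ have disjoint interiors and lie in $e\sqrt D\,\Gamma$. Each has volume at least $\exp(t([D])+p_{[D]}-1)$. Comparing volumes bounds the number of these bases, and hence the probability of each label. This yields

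$$H(U_t)\ge w+t([D])-\psi(t)-O(1).\tag{9}$$

*Upper bound.* Let $S$ attain the maximum in $\psi(t)$, and put $S^+=\{a\in S:t_a>0\}$. By (8), the nested ellipsoids $\mathcal E_S\subseteq\mathcal E_{[D]}$ have comparable volumes, so they are at distance $O(1)$. Columns with $t_a=0$ have norm at most 1, so $\mathcal E_S\subseteq\sqrt{D+1}\,\mathcal E_{S^+}$. Consequently, the $D$ singular values of $L_\Gamma A_{S^+}(z)$ lie in $[c_0,e]$, where $c_0>0$ depends only on $D$. Set $\eta=c_0/(2D)$.

Now let the vectors $z'_a$, $a\in S^+$, be the $a$th members of possibly *different* bases having the same label as $z$. The matrix $L_\Gamma A_{S^+}(z')$ differs from $L_\Gamma A_{S^+}(z)$ by at most $D\eta=c_0/2$ in norm. Thus $\mathcal E_{S^+}(z')$ is also at distance $O(1)$ from $\Gamma$. It follows that $z'=(z'_a)_{a\in S^+}$ determines the label up to $O(1)$ possibilities.

Let $R$ be any function of $z$. Given $(R,U_t)$, draw the $z'_a$ independently, each from the conditional distribution of $z_a$. By the preceding paragraph, $H(U_t\mid R,z')=O(1)$. Therefore

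$$\begin{aligned}H(U_t\mid R)-O(1)&\le H(z'\mid R)-H(z'\mid R,U_t)\\&\le\sum_{a\in S^+}\bigl(H(z_a\mid R)-H(z_a\mid R,U_t)\bigr).\end{aligned}\tag{10}$$

The second inequality uses subadditivity for the first term and conditional independence for the second.

*Choice of $t$.* The number $F(\mu)$ is the maximum of $t([D])-\mu y$ over the polyhedron

$$\{(t,y):t\ge0,\ y\ge t(S)+p_S\text{ for all }S\}.$$

On this polyhedron $y\ge0$ and $t([D])-y\le-p_{[D]}$. Hence, for $\mu\ge1$, the maximum is finite and is attained at one of $O(1)$ vertices, and $F$ is nonincreasing. There are thus numbers $D=\mu_1>\dots>\mu_{k+1}=1$, with $k=O(1)$, and vectors $t^1,\dots,t^k$ such that $t^i$ is optimal for every $\mu\in[\mu_{i+1},\mu_i]$.

Linear programming duality at $\mu_i$ gives a probability distribution on the sets $S$ attaining $\psi(t^i)$ such that $\Pr(a\in S)=1/\mu_i$ whenever $t^i_a>0$. Put $R_i=(U_{t^1},\dots,U_{t^i})$, with $R_0$ constant. The summands in (10) are nonnegative, so averaging over $S$ gives

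$$\mu_i\bigl(H(R_i)-H(R_{i-1})\bigr)\le\sum_{a=1}^D\bigl(H(z_a\mid R_{i-1})-H(z_a\mid R_i)\bigr)+O(1).$$

Sum over $i$. The right side telescopes, and $H(z_a)\le\log N$. Summation by parts on the left yields

$$H(R_k)+\sum_{i=1}^k(\mu_i-\mu_{i+1})H(R_i)\le D\log N+O(1).$$

We have $H(R_i)\ge H(U_{t^i})$, so (9) applies. The quantity $t^i([D])-\psi(t^i)$ equals $F(\mu)-(\mu-1)F'(\mu)$ on $(\mu_{i+1},\mu_i)$, and it equals $F(1)$ for $i=k$. Hence

$$\begin{aligned}D\log N+O(1)&\ge Dw+F(1)+\int_1^D\bigl(F-(\mu-1)F'\bigr)\,d\mu\\&=Dw+F(1)+2\int_1^DF\,d\mu-(D-1)F(D).\end{aligned}$$

Since $F$ is nonincreasing, $2\int_{(D+1)/2}^DF\,d\mu\ge(D-1)F(D)$. This proves (7). ∎

We apply Lemma 2 to a triangulation dual to the power diagram of the balls [11]. The passage from a convex sublevel set to its polar is standard in the theory of the Monge–Ampère equation [12]; related duality arguments are used in polytope approximation [13].

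**Proof of Theorem 3.** Denote the set in (6) by $E$, and put $s_*=\frac12\log(1/u)$. We may assume that $\operatorname{vol}E>0$, that $u$ is small, and that $N\le u^{-n}$, since otherwise (6) is trivial.

Reflect the points $y_i$ into the $3^n-1$ copies of $P$ adjacent to $P$, keeping the numbers $d_i$. No reflected point is closer to a point of $P$ than the original one. Thus $q$ is unchanged on $P$ and becomes nonnegative on a fixed neighborhood of $P$, while $N$ grows by a constant factor.

The function $g(x)=\frac12(q(x)+\|x\|^2)$ is a maximum of affine functions with gradients $y_i$. Its subdifferentials $\partial g(v)$ form a finite family of polytopes. If $\xi$ is interior to $\partial g(v)$, then monotonicity of $\partial g$ shows that $\xi\notin\partial g(v')$ for $v'\ne v$. Triangulate each full-dimensional subdifferential using its vertices, and order the vertices of each simplex. We obtain at most $N^D$ simplices with disjoint interiors.

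*Local sets.* Take a maximal $\sqrt u$-separated subset of $E$. For each of its points $x_0$, put

$$G(x)=\tfrac12\bigl(q(x)+\|x-x_0\|^2\bigr),\qquad K=\{x\in\mathbb R^n:G(x)\le u\}.$$

The function $G$ is a maximum of affine functions $G_i$ with bounded gradients $y_i-x_0$, and $G(x_0)\le u/2$. The set $K$ is convex and contains $E\cap B(x_0,\sqrt u)$, so these sets cover $E$. Since $q\ge0$ near $P$, we also have

$$B(x_0,cu)\subseteq K\subseteq B(x_0,\sqrt{2u}).$$

By John's theorem, $o+J\subseteq K\subseteq o+nJ$ for some point $o$ and centered ellipsoid $J$. The semiaxes of $J$ are comparable to $ue^{\tau_1},\dots,ue^{\tau_n}$ for some integers $\tau_i\in[0,s_*]$.

Group the points $x_0$ by $(\tau_1,\dots,\tau_n)$, and keep the group with the largest sum of the volumes of $K$. Let it have $M$ points, and put $\tau=\sum_i\tau_i$. Then

$$\operatorname{vol}E\lesssim s_*^n\,Mu^ne^\tau.\tag{11}$$

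*Dual sets.* For $x_0$ in this group, put $\Omega(x_0)=x_0+\frac{u}{8n}J^\circ$, where $J^\circ$ is the polar ellipsoid. Its volume is comparable to $e^{-\tau}\ge u^{n/2}$. For $\xi\in\Omega(x_0)$ and $x,x'\in K$, we have $|\langle\xi-x_0,x-x'\rangle|\le u/4$. The convex function $G(x)-\langle\xi-x_0,x-x_0\rangle$ is therefore at most $u/2$ at $x_0$ and at least $3u/4$ on $\partial K$. It has a global minimizer $v\in K$, and then $\xi\in\partial g(v)$.

Outside a null set, such a $\xi$ is interior to one of the simplices of $\partial g(v)$, and so determines $v$. Since $\|v-x_0\|\le\sqrt{2u}$, it belongs to $O(1)$ sets $\Omega(x_0)$. The union $\Omega$ of these sets thus satisfies

$$\operatorname{vol}\Omega\gtrsim Me^{-\tau}.\tag{12}$$

Denote the vertices of the simplex containing $\xi$ by $y_a$, $a\in[D]$, and the barycentric coordinates of $\xi$ by $\lambda_a$. Since $G_a\le u$ on $o+J$, we have $u-G_a(o)\ge0$ and $y_a-x_0\in(u-G_a(o))J^\circ$. Since $G_a(v)=G(v)\ge0$,

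$$\sum_a\lambda_a\bigl(u-G_a(o)\bigr)=u-G(v)-\langle\xi-x_0,o-v\rangle\le2u.$$

Consequently,

$$\lambda_a(y_a-x_0)\in2uJ^\circ\qquad\text{for all }a\in[D].\tag{13}$$

*Selection of bases.* Round each $\lambda_a$ down to an integer power of two, denoted by $\lambda'_a$. Put $z_a=c_1\lambda'_a(1,y_a)\in\mathbb R^D$, where the constant $c_1\le1$ ensures $\|z_a\|\le1$. The *type* of $\xi$ is the collection of the numbers $\lambda'_a$ and $p_S=\lceil\log|z_S|\rceil$.

Let $\Delta=O(1)$ be the volume of the simplex, and let $m$ be a large constant. If $\Delta\prod_a\lambda_a<u^m$, then some $\lambda_a$ is less than $(u^m/\Delta)^{1/D}$. Such points occupy volume $O(u^{m/D})$ in each simplex. As $N\lesssim u^{-n}$, we can fix $m$ so that they occupy less than half of $\Omega$.

At all other points, $\lambda'_a$ and $|z_S|$ lie between $cu^m$ and 1, so there are $O(s_*^C)$ types. Choose the type that occupies the largest volume in $\Omega$ among these, and let $\mathcal T$ be the family of bases arising from it.

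Each simplex gives at most one basis in $\mathcal T$, and the hypotheses of Lemma 2 hold. The largest barycentric coordinate is at least $1/D$, so the points of the chosen type occupy volume $\lesssim\Delta\prod_a\lambda'_a\asymp e^{p_{[D]}}$ in one simplex. By (12),

$$\log|\mathcal T|+p_{[D]}\ge\log M-\tau-O(\log s_*).\tag{14}$$

*Computation of the exponent.* Put $j(s)=1+\#\{i:\tau_i\le s\}$. This function is nondecreasing, takes values in $[D]$, and satisfies $\tau=\int_0^{s_*}(D-j(s))\,ds$.

Take a basis in $\mathcal T$, a corresponding point $x_0$, and $t=(s,\dots,s)$ with $s\ge0$. The shear $(y^0,y)\mapsto(y^0,y-y^0x_0)$ preserves volume and has bounded norm. By (13), it maps $\mathcal E_{[D]}(z)$ into a rectangular parallelepiped with edges $Ce^s$ and $C\max\{1,e^{s-\tau_i}\}$, $i=1,\dots,n$. By (8),

$$\psi(s,\dots,s)\le\int_0^sj(s')\,ds'+O(1).$$

Maximizing over $s\in[0,s_*]$ and using the monotonicity of $j$, we obtain

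$$F(\mu)\ge\int_0^{s_*}\bigl(D-\mu j(s)\bigr)_+\,ds-O(1),\qquad1\le\mu\le D.$$

Together with (7) and (14), this gives

$$\log N\ge\log M-\tau+\int_0^{s_*}\chi(j(s))\,ds-O(\log s_*),\tag{15}$$

where

$$\chi(j)=\frac1D\left(D-j+2\int_1^{(D+1)/2}(D-\mu j)_+\,d\mu\right)=
\begin{cases}\dfrac{(D-1)(3D+1)}{4D},&j=1,\\[2mm] \dfrac Dj-1,&2\le j\le D.\end{cases}$$

Eliminate $M$ from (11) and (15). Since $u^n=e^{-2(D-1)s_*}$, the result is

$$\log\frac{\operatorname{vol}E}{N}\le-\int_0^{s_*}\bigl(2j(s)-2+\chi(j(s))\bigr)\,ds+O(\log s_*).$$

For $j\ge2$, the integrand equals $2j+D/j-3\ge\kappa_n-3$. For $j=1$, it equals $\chi(1)\ge1+D/2\ge\kappa_n-3$. The inequality $\chi(1)\ge1+D/2$ is equivalent to $D^2-6D-1\ge0$, and this is where $n\ge6$ is needed. Estimate (6) follows. ∎

**Proof of Theorem 1.** Correctness and the bound $T\lesssim\rho_*^{-n}$ follow from Lemma 1, since $r\ge\rho_*$.

Take a covering by $N_*$ balls $B(x_i,r_i)$ with $r_i=r(x_i)$. If some $r_i$ exceeds $2\operatorname{diam}\Pi$, then $r\ge\operatorname{diam}\Pi$ everywhere and $T=O(1)$. Otherwise put $q(x)=\max_i(r_i^2-\|x-x_i\|^2)$. Its restriction to each slice $P\times\{\zeta\}$ satisfies the hypotheses of Theorem 3. If the index $i$ attains the maximum at $x$, then $x\in B(x_i,r_i)$ and

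$$q(x)\le2r_i\bigl(r_i-\|x-x_i\|\bigr)\le Cr(x).$$

Hence, for $u\ge\rho_*$, the set $\{r\le2u\}$ has measure $\lesssim N_*u^{n-\beta_n}\log^C(1/\rho_*)$. This follows from (6) for small $u$ and is trivial otherwise. Since $\beta_n>0$, summation over $u=2^k\rho_*$, $k\ge0$, gives

$$\int_\Pi r^{-n}dx\lesssim N_*\rho_*^{-\beta_n}\log^C(1/\rho_*).$$

Lemma 1 completes the proof. ∎

For the lower bound, we build a covering from a product of spheres. We then hide a minimum in its shallow part, using the usual indistinguishability argument [14].

**Proof of Theorem 2.** Let $j$ attain the minimum in (4). Split $\mathbb R^D$ into $j$ nonzero orthogonal subspaces of dimension at most $\lceil D/j\rceil$, and write $\omega=(\omega_1,\dots,\omega_j)$ accordingly. For small $\sigma>0$, choose a maximal $\sqrt\sigma$-separated subset of the unit sphere of each subspace. To each chosen vector $\nu$, assign the cap

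$$\{\omega\in S^n:\langle\nu,\omega\rangle\ge(1-\sigma)/\sqrt j\}.$$

There are $O(\sigma^{-(\lceil D/j\rceil-1)/2})$ caps. They cover the unit sphere $S^n$, because each $\omega\in S^n$ has a component of norm at least $1/\sqrt j$.

The set $\Sigma=\{\omega:\|\omega_a\|=1/\sqrt j\text{ for all }a\}$ is a smooth submanifold of $S^n$ of codimension $j-1$. Within distance $\sigma$ of $\Sigma$, we have $\langle\nu,\omega\rangle\le1/\sqrt j+\sigma$ for every $\nu$. Since $j\ge2$, such a point is within $C\sigma$ of the boundary of every cap containing it.

Fix $\omega^0\in\Sigma$, and keep only the caps with $\langle\nu,\omega^0\rangle\ge0$. For $\sigma\le1/2$, they cover the $1/(2\sqrt j)$-neighborhood of $\omega^0$ and stay at distance at least $1/(2\sqrt j)$ from $-\omega^0$. Apply the stereographic projection from $-\omega^0$, followed by a fixed similarity. This map is uniformly bi-Lipschitz on the retained caps, and the similarity can be chosen so that their images are balls contained in one slice $P\times\{\zeta\}$.

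These balls cover a ball of fixed radius $3a<1$ in that slice, centered at the image $x^0$ of $\omega^0$. Cover the rest of $\Pi$ by $O(1)$ balls of radius $a$ centered at points of $\Pi\setminus B(x^0,3a)$. The added balls do not meet $B(x^0,a)$.

Denote all the balls by $B(x_i,r_i)$, $i=1,\dots,N$, and put $h(x)=\max_i(r_i-\|x-x_i\|)$. This function is nonnegative and 1-Lipschitz on $\Pi$. It is at most $C\sigma$ on the part of $B(x^0,a)$ that comes from the $\sigma$-neighborhood of $\Sigma$. Put $u=\rho_*$ and $\sigma=u/C$. Then

$$N\lesssim u^{-(\lceil D/j\rceil-1)/2},\qquad\operatorname{vol}\{h\le u\}\gtrsim u^{j-1}.$$

Thus the set $\{h\le u\}$ contains $M\gtrsim u^{j-1-n}$ points $v_1,\dots,v_M$ at mutual distances greater than $4u$. Define

$$f_0=\ell_1\max\{h,3u\},\qquad f_k(x)=\min\{f_0(x),\ \ell_1(u+\|x-v_k\|)\},\quad k=1,\dots,M.$$

Each $f_k$ is $\ell_1$-Lipschitz, satisfies $f_k\ge\ell_1h$, and has minimum $\ell_1u=\epsilon$. With $\phi\equiv-1$, its covering radius (3) is $f_k/\ell_1$, which is at least $r_i$ at $x_i$. Hence $N_*\le N$ for each of these problems. Moreover, $f_k=f_0$ outside $B(v_k,2u)$, and every correct answer for $f_k$ lies in this ball.

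Fix the random choices of the method, and run it on $f_0$ for at most $\lfloor M/3\rfloor-1$ evaluations. The evaluation points and the output, if any, meet at most $M/3$ of the disjoint balls $B(v_k,2u)$. For every other $k$, the run on $f_k$ either fails or makes at least $\lfloor M/3\rfloor$ evaluations.

Now average over the random choices and over a uniformly distributed $k$. Failure has probability at most $1/3$, so the second alternative has probability at least $1/3$. For some $k$, the expected number of evaluations is therefore $\gtrsim M$. Finally, $2j+\lceil D/j\rceil=\lceil\kappa_n\rceil$, and so

$$M/N_*\ge M/N\gtrsim u^{j-1-n+(\lceil D/j\rceil-1)/2}=\rho_*^{-\alpha_n}.\qquad∎$$

The table lists the two exponents for several dimensions.

| $n$ | 6 | 7 | 8 | 9 | 10 | 11 | 14 | 17 | 20 | 23 | 31 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha_n$ (lower bound, any method) | 3.5 | 4.5 | 5 | 6 | 6.5 | 7.5 | 10 | 12.5 | 15 | 17.5 | 24.5 |
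| $\beta_n$ (upper bound, BEST-BISECT) | 3.75 | 4.5 | 5.25 | 6 | 6.75 | 7.5 | 10 | 12.5 | 15 | 17.5 | 24.5 |

For example, with seven continuous variables and no integer ones, the bound of [2] is of order approximately $\rho_*^{-12.2}$, and the ball-by-ball estimate gives $N_*\rho_*^{-6}$. Theorem 1 gives $\min\{\rho_*^{-7},N_*\rho_*^{-4.5}\}$ up to logarithms, and no method can lower the exponent $4.5$. Integer variables with a fixed range affect only the constants in both theorems. When $\kappa_n$ is not an integer, the results above place the optimal exponent in $[\alpha_n,\beta_n]$ but do not determine it.
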